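\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\pref}{\succ}
\newcommand{\p}{{\mathrm{P}}}
\newcommand{\np}{{\mathrm{NP}}}
\newcommand{\fpt}{{\mathrm{FPT}}}
\newcommand{\swap}{{\mathrm{swap}}}
\newcommand{\spearman}{{\mathrm{Spear}}}
\newcommand{\pos}{{\mathrm{pos}}}
\newcommand{\cut}{{\mathrm{cut}}}
\newcommand{\bw}{{\mathrm{bw}}}
\newcommand{\id}[1]{{#1\hbox{-}\mathrm{ID}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Why Is the Spearman Isomorphic Distance\\ Hard to Compute?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Faliszewski, Skowron, Slinko,
  Sornat, Szufa, and Talmon that it is $\np$-complete to decide if the
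  Spearman isomorphic distance between two elections is at most a given
  value. From a graph with an even number $n$ of vertices and with
  $m \geq 1$ edges, we build two elections whose distance is exactly
  $m(n-4)$ plus four times the size of a minimum bisection. The
  construction has no dummy candidates, no dummy voters, and no padding.

  The same reduction works for the swap distance. It shows that both
  problems stay $\np$-complete when the two elections are single-peaked,
  each candidate is confined to two consecutive positions, and one of the
  elections has only two distinct votes.
\end{abstract}

\section{Introduction}

An ordinal election is a collection of rankings of a set of candidates.
Faliszewski et al.~\cite{similar-conf,similar} proposed to compare two
elections of the same size by pairing up their candidates, pairing up
their voters, and adding the distances between the paired votes. The
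smallest total that can be reached is the \emph{isomorphic distance}
between the elections. They proved that the associated decision problem is
$\np$-complete when votes are compared using either the swap distance or
the Spearman distance.

The result for the swap distance follows quickly from the hardness of
\textsc{Kemeny Score}. The Spearman case~\cite[Theorem~9]{similar} is the
difficult one, because this problem is in $\p$ as soon as either of the two
matchings is fixed. Its known proof is a reduction from \textsc{3SAT} that
takes several pages. We replace it with a direct calculation.

\subsection{Motivation}

Isomorphic distances inspired the map-of-elections framework, and their
intractability is the reason why maps are often drawn using coarser
distances~\cite{map}. It is therefore useful to know which features of
elections cause the intractability. The original reduction makes this hard
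to see. It has two families of dummy candidates, a large group of dummy
voters, and three interdependent size parameters. Much of its analysis is a
sequence of estimates that exclude unintended matchings.

In our reduction every voter matching describes a feasible solution of the
source problem, so none has to be excluded. The best candidate matching can
then be read off, one pair of candidates at a time.

\subsection{Our Contribution}

We prove the following results:
\begin{enumerate}
\item The Spearman isomorphic distance problem is $\np$-complete
  (Theorem~\ref{thm:main}). The statement is due to Faliszewski et al.;
  our contribution is the proof. Its only external ingredient is the
  $\np$-completeness of \textsc{Minimum Bisection}.

\item Both the Spearman and the swap problem stay $\np$-complete for
  single-peaked elections in which each candidate is confined to two
  consecutive positions, even if one election has only two distinct votes
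  (Corollary~\ref{cor:restricted}). Faliszewski et
  al.~\cite[Section~5.2]{similar} suggested the maximum range of a
  candidate's positions as a parameter. We conclude that it gives no
  $\fpt$ algorithm unless $\p = \np$.
\end{enumerate}
We do not revisit their separate results on approximation, or on the swap
distance with a constant number of voters.

\subsection{Related Work}

The closest work is that of Faliszewski et al.~\cite{similar-conf,similar},
and we know of no other proof of their theorem. We use one idea from their
algorithms: Once the voter matching is fixed, the Spearman distance splits
into a sum over the candidates~\cite[Proposition~8]{similar}. The same
splitting underlies the footrule aggregation algorithm of Dwork et
al.~\cite{dwork}. We derive it again where it is needed.

Storing a bit as the order of two adjacent candidates is a known technique
in rank aggregation; see, e.g., the work of Bachmaier et
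al.~\cite{bachmaier}. In particular, Faliszewski, Sornat, Szufa, and
W\k{a}s~\cite[Theorem~3.1]{kkemeny} use votes of exactly our form, which
they call \emph{aligned}, to show that $2$-\textsc{Kemeny} is
$\np$-complete. They also note that such votes are single-peaked. Their
reduction starts from \textsc{Hypercube 2-Segmentation}, which
Feige~\cite{feige} proved hard by turning the vertices of a \textsc{Max
Cut} instance into groups of vectors, and its edges into blocks of
coordinates. Fomin et al.~\cite{fomin} carried Feige's result over to
clustering with size constraints.

Vertices and edges play similar roles in our construction. Feige, however,
needs Hadamard codes to suppress the influence of the vertices that are not
incident to a given edge. In our setting the voter matching splits the
vertices into equal halves, so this influence can be counted exactly.
Bisection problems have also been used to show hardness of balanced
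$2$-means, by Feng and Fu~\cite{feng-fu}, and of fitting a matrix to a
two-block pattern by permuting its rows and columns, by
Ermakov~\cite{ermakov}. Our proof does not depend on any of these results.

\section{Preliminaries}

We let $[n] = \{1, \ldots, n\}$, and we denote the symmetric difference of
sets $A$ and $B$ by $A \mathbin{\triangle} B$.

\subsection{Elections and Isomorphic Distances}

A \emph{vote} over a finite candidate set $C$ is a linear order on $C$, and
$\pos_v(c)$ is the position of candidate $c$ in vote $v$, counted from the
top. An \emph{election} is a pair $E = (C,V)$, where
$V = (v_1, \ldots, v_n)$ is a list of votes over $C$. The \emph{Spearman
distance} between votes $u$ and $v$ is:
\[
  d_\spearman(u,v) = \sum_{c \in C} |\pos_u(c) - \pos_v(c)|.
\]
Their \emph{swap distance}, $d_\swap(u,v)$, is the least number of
exchanges of adjacent candidates that turn $u$ into $v$. For a bijection
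$\sigma \colon C \to C'$, the vote $\sigma(v)$ is obtained from $v$ by
writing $\sigma(c)$ in place of each candidate $c$.

\begin{definition}[Faliszewski et al.~\cite{similar}]
  Let $d$ be $d_\spearman$ or $d_\swap$. For elections
  $E = (C,(v_1, \ldots, v_n))$ and $E' = (C',(v'_1, \ldots, v'_n))$ with
  $|C| = |C'|$, let:
  \[
    \id{d}(E,E') = \min_{\nu} \min_{\sigma}
    \sum_{i=1}^n d(\sigma(v_i), v'_{\nu(i)}),
  \]
  where the \emph{voter matching} $\nu$ ranges over the permutations of
  $[n]$ and the \emph{candidate matching} $\sigma$ ranges over the
  bijections from $C$ to $C'$. The $\id{d}$ problem is to decide, for such
  $E$ and $E'$ and an integer $K$, whether $\id{d}(E,E') \leq K$.
\end{definition}

We call the sum in this definition the \emph{cost} of $\nu$ and $\sigma$.
Both problems belong to $\np$, since the cost of two given matchings can be
evaluated in polynomial time.

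\subsection{Bisections}

Let $G$ be a simple graph with vertex set $[n]$, where $n$ is even. We view
its edges as two-element subsets of $[n]$. A \emph{bisection} is a set
$S \subseteq [n]$ of size $n/2$. It \emph{cuts} an edge $e$ if
$|e \cap S| = 1$. We write $\cut(S)$ for the number of edges that $S$ cuts,
and $\bw(G)$ for the minimum of $\cut(S)$ over all bisections.

\begin{definition}
  An instance of \textsc{Minimum Bisection} consists of a simple graph $G$
  with an even number of vertices and an integer $k$. The question is
  whether $\bw(G) \leq k$.
\end{definition}

This problem is $\np$-complete by a classic result of Garey, Johnson, and
Stockmeyer~\cite{gjs}.\footnote{We recall the standard reduction from
unweighted \textsc{Max Cut}. Given a graph $H$ with $r$ vertices, add $r$
isolated vertices and let $G$ be the complement of the result. Every set of
vertices of $H$ can be filled up to a bisection using the new vertices.
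Every bisection separates $r^2$ pairs of vertices, each of which is an edge
of exactly one of $G$ and $H$. Hence $\bw(G)$ equals $r^2$ minus the size
of a maximum cut of $H$.}

\section{Complexity of the Spearman Isomorphic Distance}

\begin{theorem}\label{thm:main}
  Deciding $\id{d_\spearman}$ is $\np$-complete.
\end{theorem}

\begin{proof}
  We have seen that the problem is in $\np$. To show hardness, take an
  instance $(G,k)$ of \textsc{Minimum Bisection} with vertex set $[n]$ and
  edges $e_1, \ldots, e_m$. We may assume that $m \geq 1$.

  \paragraph{Construction.}
  Both elections have candidate set $C = \{a_1, b_1, \ldots, a_m, b_m\}$.
  We call $\{a_j,b_j\}$ the $j$-th \emph{pair}. All the votes are
  \emph{aligned}, that is, they have the form:
  \[
    \{a_1,b_1\} \pref \{a_2,b_2\} \pref \cdots \pref \{a_m,b_m\},
  \]
  so it remains to give the order within each pair.
  \begin{enumerate}
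  \item Election $E$ has one vote $v_i$ for each vertex $i \in [n]$. This
    vote ranks $a_j$ above $b_j$ if and only if $i \in e_j$.
  \item Election $E'$ has votes $v'_1, \ldots, v'_n$. Half of them are
    equal to the vote $p$ that has $a_j \pref b_j$ for all $j$. The other
    half are equal to the vote $q$ that has $b_j \pref a_j$ for all $j$.
  \end{enumerate}
  These elections can be built in polynomial time. We will show that:
  \begin{equation}\label{eq:main}
    \id{d_\spearman}(E,E') = m(n-4) + 4\,\bw(G),
  \end{equation}
  so setting $K = m(n-4) + 4k$ completes the reduction.

  \paragraph{Voter Matchings Are Bisections.}
  Fix a voter matching $\nu$ and let
  $S = \{ i \in [n] : v'_{\nu(i)} = p \}$. This set is a bisection, and
  every bisection arises from some $\nu$. Vote $v_i$ has $a_j \pref b_j$
  exactly if $i \in e_j$, whereas $v'_{\nu(i)}$ has $a_j \pref b_j$ exactly
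  if $i \in S$. Thus the number of indices $i$ for which these two votes
  disagree on the $j$-th pair is:
  \begin{equation}\label{eq:h}
    h_j = |e_j \mathbin{\triangle} S| = n/2 + 2 - 2\,|e_j \cap S|.
  \end{equation}

  \paragraph{The Best Candidate Matching.}
  Since $\pos_{\sigma(v_i)}(\sigma(c)) = \pos_{v_i}(c)$, the cost of $\nu$
  and a candidate matching $\sigma$ equals
  $\sum_{c \in C} w(c,\sigma(c))$, where:
  \[
    w(c,c') = \sum_{i=1}^n
    \bigl| \pos_{v_i}(c) - \pos_{v'_{\nu(i)}}(c') \bigr|.
  \]
  For $c$ in the $j$-th pair, there are three possibilities:
  \begin{enumerate}
  \item If $c' = c$, then the $i$-th term is $1$ when the two votes
    disagree on the pair, and $0$ when they agree. So $w(c,c') = h_j$.
  \item If $c'$ is the other member of the pair, then the $i$-th term is
    $0$ when they disagree, and $1$ when they agree. So
    $w(c,c') = n - h_j$.
  \item If $c'$ is in a different pair, then every term is at least $1$. So
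    $w(c,c') \geq n$.
  \end{enumerate}
  In each case $w(c,c') \geq \min(h_j, n-h_j)$. A single matching attains
  this bound for all the candidates at once: It exchanges $a_j$ with $b_j$
  if $h_j > n/2$, and fixes both of them otherwise. Hence the least cost
  achievable with $\nu$ is:
  \begin{equation}\label{eq:cost}
    \sum_{j=1}^m 2\min(h_j, n-h_j).
  \end{equation}

  \paragraph{Counting the Cut Edges.}
  By~\eqref{eq:h}, if $S$ cuts $e_j$ then $h_j = n/2$, and the $j$-th term
  of~\eqref{eq:cost} is $n$. Otherwise $h_j = n/2 \pm 2$, and this term is
  $n-4$. So~\eqref{eq:cost} equals $m(n-4) + 4\,\cut(S)$. Minimizing over
  $\nu$ gives~\eqref{eq:main}.
\end{proof}

\begin{example}
  For the path with edges $e_1 = \{1,2\}$, $e_2 = \{2,3\}$, and
  $e_3 = \{3,4\}$, the votes of $E$ (left) and $E'$ (right) are:
  \begin{align*}
    v_1 &\colon a_1 \pref b_1 \pref b_2 \pref a_2 \pref b_3 \pref a_3, &
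    p   &\colon a_1 \pref b_1 \pref a_2 \pref b_2 \pref a_3 \pref b_3, \\
    v_2 &\colon a_1 \pref b_1 \pref a_2 \pref b_2 \pref b_3 \pref a_3, &
    p   &\colon a_1 \pref b_1 \pref a_2 \pref b_2 \pref a_3 \pref b_3, \\
    v_3 &\colon b_1 \pref a_1 \pref a_2 \pref b_2 \pref a_3 \pref b_3, &
    q   &\colon b_1 \pref a_1 \pref b_2 \pref a_2 \pref b_3 \pref a_3, \\
    v_4 &\colon b_1 \pref a_1 \pref b_2 \pref a_2 \pref a_3 \pref b_3, &
    q   &\colon b_1 \pref a_1 \pref b_2 \pref a_2 \pref b_3 \pref a_3.
  \end{align*}
  Matching the votes row by row gives $S = \{1,2\}$ and
  $(h_1,h_2,h_3) = (0,2,4)$. After we exchange the names of $a_3$ and $b_3$
  in $E$, the only disagreements are in rows one and three, on the pair of
  the cut edge $e_2$. The cost is $4$, in agreement with~\eqref{eq:main}.
\end{example}

\section{Intractability for Restricted Elections}

The elections built above are very structured, which rules out some natural
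routes to efficient algorithms. An election is \emph{single-peaked} if its
candidates can be arranged on an axis so that every prefix of every vote is
an interval of this axis. The \emph{range} of a candidate $c$ in an
election is $\max_v \pos_v(c) - \min_v \pos_v(c) + 1$, where $v$ runs over
the votes of this election.

\begin{corollary}\label{cor:restricted}
  The problems $\id{d_\spearman}$ and $\id{d_\swap}$ are $\np$-complete
  even if, at the same time, both elections are single-peaked, every
  candidate has range at most two, and one of the elections has only two
  distinct votes.
\end{corollary}

\begin{proof}
  Let $E$ and $E'$ be as in the proof of Theorem~\ref{thm:main}. Aligned
  votes place $a_j$ and $b_j$ in positions $2j-1$ and $2j$, and their
  prefixes are intervals of the axis $a_m, \ldots, a_1, b_1, \ldots, b_m$.
  The only votes in $E'$ are $p$ and $q$. So all three restrictions hold,
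  which settles the Spearman case.

  A swap of adjacent candidates moves two candidates by one position each.
  Thus $d_\spearman(u,v) \leq 2\,d_\swap(u,v)$ for all votes $u$ and $v$
  (this is the easy half of the Diaconis--Graham
  inequality~\cite{diaconis}). For aligned votes we have equality: If they
  disagree on $t$ pairs, then their Spearman distance is $2t$, and $t$
  swaps turn one into the other. The optimal candidate matching found in
  the proof of Theorem~\ref{thm:main} keeps the votes aligned. Therefore:
  \[
    \id{d_\swap}(E,E') = \tfrac{1}{2} \cdot \id{d_\spearman}(E,E')
    = m(n/2-2) + 2\,\bw(G),
  \]
  and the same reduction works with threshold $m(n/2-2) + 2k$.
\end{proof}

In particular, both problems are para-$\np$-hard for the parameterization
by the maximum range. In contrast, \textsc{Kemeny Score} is in $\fpt$ for
this parameter~\cite{betzler}.

The bound on the range is the best possible, because two elections of the
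same size in which all ranges equal one are at distance zero. For the
Spearman distance, the bound on the number of distinct votes is also the
best possible, unless $\p = \np$. Indeed, if all the votes in $E'$ are
identical, then the voter matching is irrelevant, and minimizing
$\sum_{c} w(c,\sigma(c))$ is an assignment problem, solvable in polynomial
time.

\section{Conclusions}

We have shown that the $\np$-hardness of the Spearman isomorphic distance
has a simple source. Matching the voters to two equal camps amounts to
choosing a bisection of a graph. The freedom to exchange the names of two
candidates then makes an edge cheaper exactly when both its endpoints are
in the same camp.

Our elections are single-peaked, but $E$ need not be single-crossing, so
the argument says nothing about the case where both elections come from
that domain. Also, due to the additive term $m(n-4)$ in~\eqref{eq:main},
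the reduction gives no constant-factor inapproximability. In particular, it
does not answer the question of Faliszewski et al.~\cite{similar} whether
their inapproximability results, which assume that \textsc{Graph
Isomorphism} is not in $\p$, already follow from $\p \neq \np$.

\end{document}
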